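\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,mathtools,amsthm,amssymb,enumitem,algorithm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\poly}{\operatorname{poly}}
\renewcommand{\paragraph}[1]{\vspace{0.4em}\noindent\textbf{#1}}
\newcommand{\itparagraph}[1]{\vspace{0.4em}\noindent\textit{#1}}

\title{The Computational Cost of Semi-bandit Optimization\\ in the Dispersed Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
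\maketitle

\begin{abstract}
One run of a parameterized algorithm often reveals its loss on a whole region of
parameters. Balcan, Dick, and Pegden showed that this semi-bandit feedback gives
regret $\tilde O(\sqrt{MT})$ over $T$ dispersed losses with $M$ regions each.
For one parameter, their learner needs only logarithmic time per round. For
$d\ge2$ parameters, it maintains a weight function with up to order $T^d$
pieces. We ask how much time is really needed to use the feedback.

For piecewise polynomial losses in any fixed dimension $d\ge2$, we give a
learner with regret $\tilde O(R)$ and total running time
$\tilde O(T+(MT/R)^d)$, for every $R\ge\sqrt{MT}$. In particular, two parameters
can be tuned with regret $\tilde O(M\sqrt T)$ in polylogarithmic amortized time
per round. The boundaries may be curved and adversarially placed, and the
dependence on the smoothing scale is polylogarithmic. The main tool is a
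hierarchy of cuttings that is refined online, stays shallow, and is never
rebuilt. Unless CNF satisfiability with unbounded clause width has an
exponentially faster algorithm than exhaustive search, the tradeoff is optimal
in both $T$ and $M$, up to subpolynomial factors.
\end{abstract}

\section{Introduction}

\paragraph{Overview.} In online data-driven algorithm design, a learner picks
the parameters of an algorithm for each instance in a stream and competes with
the best fixed parameters. \citet{BDP} observed that a single run can often
certify the entire region of parameters that would have behaved in the same way.
Their continuous Exp3-SET algorithm turns these regions into a $\sqrt T$ regret
bound. The learner thus gets nearly the regret of full information while running
the tuned algorithm only once per round.

There is a second cost, namely the learner's own bookkeeping. For piecewise
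constant losses of one parameter, \citet{BDP} make it $O(\log T)$ per round with
an interval tree. Their paper also studies a clustering family with two
parameters, and there the picture changes. After $t$ rounds the observed regions
cut the plane into as many as $\Theta(t^2)$ pieces, and the next region can
split $\Theta(t)$ of them. For long streams the bookkeeping dominates everything
else. Is this necessary? More generally, what is the best regret that a
semi-bandit learner can obtain in a given amount of time?

\paragraph{Problem Setup.} The parameter space is $\cC=[0,1]^d$. An oblivious
adversary chooses losses $\ell_1,\dots,\ell_T:\cC\to[0,1]$ and, for each round,
a partition of $\cC$ into at most $M$ feedback sets. We write $A^{(t)}(\rho)$
for the set containing $\rho$ in round $t$. After playing $\rho_t$, the learner
sees $A^{(t)}(\rho_t)$ and the restriction of $\ell_t$ to it. The regret is
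$\sum_t\ell_t(\rho_t)-\inf_\rho\sum_t\ell_t(\rho)$.

To speak of running time, we need the feedback to have a finite description.
Each feedback set comes with a fixed Boolean formula of size at most $s$ in
polynomial inequalities, and with a polynomial that equals the loss on it. All
polynomials have degree at most $\Delta$ and rational coefficients of at most
$b$ bits. (For real coefficients, we count arithmetic operations instead of bit
operations.) We treat $d$ and $\Delta$ as constants, and the learner knows
$T$, $M$ and $s$. Regret is measured under the following condition.

\begin{definition}[\citep{BDP}]
A random sequence of losses is \emph{$f$-point-dispersed} for the Lipschitz
constant $L$ if, for all $\epsilon>0$,
\[
\E\Bigl[\max_{\|\rho-\rho'\|_2\le\epsilon}
\bigl|\{t\le T:|\ell_t(\rho)-\ell_t(\rho')|>L\|\rho-\rho'\|_2\}\bigr|\Bigr]
\le f(T,\epsilon).
\]
\end{definition}

For a resolution $r\in(0,1]$, put $\Lambda=\log_2(4MTs/r)$. In regret bounds,
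$\tilde O(\cdot)$ hides powers of $\Lambda$. In time bounds it also hides powers
of $s$ and $b$.

\paragraph{Main Results and Techniques.}

\itparagraph{A Fast Learner in Every Dimension.} The regret of continuous
Exp3-SET is $\tilde O(\sqrt{MT})+O(f(T,r)+TLr)$. Our main result keeps the
dispersion terms and trades the first term against time.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $r\in(0,1]$ and $R\ge\sqrt{MT}$. There is a semi-bandit learner
whose expected regret on $f$-point-dispersed losses is at most
\[
O(R\Lambda^2\log\Lambda)+f(T,r)+TLr,
\]
and whose expected total running time, on every loss sequence, is
$\bigl(T+(MT/R)^d\bigr)\poly(s,b,\Lambda)$.
\end{theorem}

In smoothed applications the dispersion terms are negligible once $1/r$ is
polynomial in $T$, the instance size and the density bound. A learner with
amortized time $\tilde O(B)$ per round then has regret
\begin{equation}\label{eq:tradeoff}
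\tilde O\bigl(\sqrt{MT}+MT\,(BT)^{-1/d}\bigr).
\end{equation}
For $d=2$, the regret of Exp3-SET is available in time $\tilde O(M)$ per round,
and regret $\tilde O(M\sqrt T)$ in time $\tilde O(1)$ per round.

\itparagraph{Cuttings That Grow Online.} We keep weights on a hierarchy of
partitions. Level $j$ is generated by about $2^j$ randomly chosen past feedback
sets, and it receives only a $2^{-j}$ fraction of the weight updates, each
amplified by $2^j$. The resulting noise affects a parameter only when the
current boundary passes through its cell at level $j-1$. We therefore need each
parameter's cells to be crossed rarely. A random sample guarantees this for past
boundaries, but the adversary can aim future boundaries at one cell. Our remedy
is to cut a crossed cell along a \emph{shifted copy} of the boundary. The shift
is chosen so that a convex body attached to the cell loses a constant fraction
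of its volume. A logarithmic number of shifts serves all cells at once, so the
partitions remain nearly as simple as the arrangement of the sample.

\itparagraph{Optimality.} The first term of \eqref{eq:tradeoff} is
statistically necessary. In Section~\ref{sec:lower} we show that the second is
computationally necessary, under a hypothesis on CNF satisfiability. Thus, for
bounded $M$, polylogarithmic time per round is compatible with regret
$\tilde O(\sqrt T)$ exactly when $d\le2$. For $d\ge3$ the best such regret is
$T^{1-1/d\pm o(1)}$.

\itparagraph{Explicit Comparison for Two Parameters.} Take piecewise constant
losses on the square, with $M$ and $s$ bounded and
$f(T,\epsilon)=\tilde O(T\epsilon+\sqrt T)$.
\begin{itemize}[nosep,leftmargin=*]
\item \textit{Exact Exp3-SET} \citep{BDP} has regret $\tilde O(\sqrt T)$.
Maintaining its pieces can take time $\Omega(T)$ per round.
\item \textit{Exp3-SET on a grid} of spacing $T^{-1/2}$, stored in a quadtree,
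has regret $\tilde O(\sqrt T)$ and takes time $\tilde O(\sqrt T)$ per round. The
grid must grow polynomially as the smoothing noise shrinks.
\item \textit{The discretized bandit algorithm} \citep{BDV,BDP} takes
logarithmic time per round and has regret $\tilde O(T^{3/4})$.
\item \textit{Theorem~\ref{thm:main}} gives regret $\tilde O(\sqrt T)$ in
polylogarithmic time per round.
\end{itemize}

\paragraph{Related Work.} The feedback model and the regret bound we aim for are
from \citet{BDP}, building on Exp3-SET \citep{Alon} and dispersion \citep{BDV}.
The one-dimensional data structure is due to \citet{CK}. In the batch setting,
\citet{BSS} enumerate the pieces of the cumulative loss in output-sensitive
time, and \citet{Sharma} proves NP-hardness and smoothed bounds for exact
tuning. We know of no earlier learner for our two-parameter setting with regret
$\tilde O(\sqrt T)$ and time $T^{o(1)}$ per round, even with full information.

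The closest algorithmic result is that of \citet{MP}. They find a halfspace of
approximately maximum discrepancy, with additive error $\epsilon$, in time
$\tilde O(\epsilon^{-d})$ beyond reading the input. Sampling more sparsely at
finer levels of a hierarchical cutting is their idea. Their cutting is built
after all the data are known. Theorem~\ref{thm:main} attains the same exponent
online, under partial feedback, and for curved boundaries. \citet{MOP} give lower
bounds for the offline problem from the affine degeneracy and $k$-SUM
conjectures.

We borrow several other ideas. Hierarchies of sampled arrangements are standard
in point location \citep{Chazelle,MS}. Randomized levels with amplified
increments come from unbiased multilevel estimation \citep{RG}. We use truncated
geometric resampling \citep{NB}, and linear multipliers that charge the variance
to the comparator \citep{CMS}. Cutting a convex body near its middle, in a
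direction chosen by the adversary, is familiar from contextual pricing
\citep{CLP}. The lower bound uses the width reduction of \citet{Schuler} and a
Fourier sampling step in the style of \citet{Barron}.

\section{Fast Semi-bandit Optimization of Piecewise Polynomial Functions}
\label{sec:alg}

This section describes the data structure and the learner. The analysis is in
Appendix~\ref{app:alg}.

\paragraph{Shifted cuts.} Let $\phi(\rho)\in[0,1]^D$ list the nonconstant
monomials of degree at most $\Delta$, so that $D$ is a constant. Every
polynomial $P$ of degree at most $\Delta$ equals $\bar P\circ\phi$ for an affine
function $\bar P$. We evaluate constant polynomials away, and scale all others
so that the linear part of $\bar P$ has $\ell_1$ norm one. Fix an integer $H$
and define the set of \emph{shifts}
\[
\cT=\{0\}\cup\{\pm2^{-i}:0\le i\le2H\}.
\]

\begin{lemma}\label{lem:shift}
Let $Q\subseteq[0,1]^D$ be a convex polytope containing an axis-parallel cube of
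side $4^{-h}$, where $h<H$. If $\bar P$ vanishes somewhere in $Q$, there is a
shift $\tau\in\cT$ such that each of $Q\cap\{\bar P\le\tau\}$ and
$Q\cap\{\bar P\ge\tau\}$ contains an axis-parallel cube of side $4^{-h-1}$ and
has volume at most $(1-4^{-D})\vol(Q)$.
\end{lemma}
\begin{proof}
Let $[a,a+\omega]\ni0$ be the range of $\bar P$ on $Q$. Then
$4^{-h}\le\omega\le1$. We look for $\tau$ in $I=[a+\omega/4,a+3\omega/4]$. If
$0\in I$, take $\tau=0$. Otherwise assume by symmetry that $a+\omega/4>0$, and
let $\tau$ be the largest power of two not exceeding $a+3\omega/4$. Since
$\omega/2<a+3\omega/4\le1$, we have $\omega/4<\tau\le1$, so $\tau\in I\cap\cT$.

Shrink $Q$ by a factor of four towards a minimizer of $\bar P$. The copy lies in
$Q\cap\{\bar P\le\tau\}$. Shrinking towards a maximizer gives a copy in the
other part. Both claims follow.
\end{proof}

\paragraph{The tree.} Fix $J\ge1$. Each node $v$ of the tree has a level in
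$\{0,\dots,J\}$, a positive multiplier, and a nonempty open connected region,
which we also call $v$. It stores a representative point $z_v$ of its region.
The \emph{weight} of a leaf is the product of the multipliers on its path. A
node $v$ of level $j$ is of one of two kinds.
\begin{itemize}[nosep,leftmargin=*]
\item A \emph{$j$-cell} has a single child, of level $j+1$, with the same region
and no label. If $j=J$, it is a leaf instead.
\item Any other node has a cut $\{P=\tau\}$. Its children have level $j$, and
their regions are the connected components of $v\setminus\{P=\tau\}$. Each child
is labeled by whichever of $P<\tau$ and $P>\tau$ it satisfies.
\end{itemize}
The initial tree is a path of $J+1$ cells, all with region $(0,1)^d$ and
multiplier one.

The \emph{rank} of a $j$-cell $u$ is the number of labels of level $j$ on its
path. Its \emph{polytope} $Q_u\subseteq[0,1]^D$ is defined by these same labels,
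read as closed linear inequalities $\bar P\le\tau$ or $\bar P\ge\tau$. Labels of
other levels play no part in $Q_u$. Note that $\phi(u)\subseteq Q_u$.

To \emph{split} a $j$-cell $u$ along $\{P=\tau\}$, call the connected components
of $v\setminus\{P=\tau\}$ the \emph{pieces} of $v$, and do the following.
\begin{enumerate}[nosep,leftmargin=*]
\item The pieces of $u$ become its children. They are labeled $j$-cells with
multiplier one.
\item Each former proper descendant $v$ of $u$ is replaced by its pieces. Each
piece inherits the level, label, multiplier and cut of $v$, and is attached to
the piece of $v$'s former parent that contains it.
\item If a former leaf (possibly $u$) has $c$ pieces, their multipliers are
divided by $c$.
\end{enumerate}
The result is again a tree of the form above, and its total leaf weight is
unchanged. Cells of levels below $j$ are unaffected. Pieces of cells of levels
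above $j$ keep their ranks and polytopes.

\paragraph{Operations.} Let $X$ be a set given by a formula. We say that $X$
\emph{touches} a node if some polynomial of the formula vanishes in the node's
region. Regions are connected, so an untouched node lies inside $X$ or outside
$X$. The \emph{frontier} of $X$ consists of the untouched nodes with no
untouched proper ancestor, together with the touched leaves. Every leaf $v$ has
exactly one frontier node $u$ on its path, and $z_u\in X$ if and only if
$z_v\in X$. We use three operations.
\begin{itemize}[nosep,leftmargin=*]
\item $\textsc{Draw}$ picks a leaf with probability proportional to its weight
and returns its representative.
\item $\textsc{Penalize}(X,j,a)$ multiplies by $a$ the multiplier of every
frontier node $u$ of level $j$ with $z_u\in X$.
\item $\textsc{Refine}(X,j)$ lists the touched $j$-cells of rank less than $H$.
For each such $u$, it picks a polynomial $P$ of $X$ that vanishes in $u$, takes
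the shift $\tau$ given by Lemma~\ref{lem:shift} for $Q_u$, and splits $u$ along
$\{P=\tau\}$.
\end{itemize}
By induction, the polytope of a cell $u$ of rank $h$ contains a cube of side
$4^{-h}$, so the lemma always applies. The same induction gives
\begin{equation}\label{eq:volume}
\vol(Q_u)\le(1-4^{-D})^h.
\end{equation}

\begin{algorithm}[h]
\noindent\textbf{Parameters:} $K=2^J$ with $2\le K\le\sqrt{MT}$, and rank limit
$H$. Put $\lambda=1/(2K)$ and $\theta=K^2/(MT)$.
\begin{enumerate}[nosep,leftmargin=*]
\item Start with the initial tree.
\item For $t=1,\dots,T$:
\begin{enumerate}[nosep,leftmargin=*]
\item Play $\rho_t\leftarrow\textsc{Draw}$. Observe $A=A^{(t)}(\rho_t)$ and
$\ell_t$ on $A$.
\item Draw $U_t$ uniformly from $\{1/T,2/T,\dots,1\}$ and let
$X_t=\{\rho\in A:\ell_t(\rho)\ge U_t\}$.
\item With probability $1-\theta$, set $N_t=0$ and skip the rest of the round.
\item Call \textsc{Draw} until it returns a point of $A$ or has been called $K$
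times. Let $N_t$ be the number of calls.
\item For $j=0,\dots,J$, draw $c_j\sim\operatorname{Binomial}(N_t,2^{-j})$. If
$c_j>0$, call $\textsc{Penalize}(X_t,j,(1-\lambda2^j)^{c_j})$.
\item For $j=J,J-1,\dots,0$ in this order, call $\textsc{Refine}(X_t,j)$ with
probability $N_t2^j/K^2$.
\end{enumerate}
\end{enumerate}
\caption{Multilevel Exp3-SET}
\label{alg:main}
\end{algorithm}

The guarantee for Algorithm~\ref{alg:main} does not involve dispersion.

\begin{theorem}\label{thm:ball}
Let $d\ge2$ and $r\in(0,1]$, and set $H=\lceil C\Lambda\rceil$ for a large
enough constant $C=C(d,\Delta)$. Fix any loss sequence and any $\rho^*\in\cC$.
Let $x$ be uniform on $B(\rho^*,r)\cap\cC$. Then Algorithm~\ref{alg:main}
satisfies
\[
\E\sum_{t=1}^T\bigl(\ell_t(\rho_t)-\ell_t(x)\bigr)
\le O\Bigl(\frac{MT}{K}\,\Lambda^2\log\Lambda\Bigr),
\]
and it can be implemented in expected total time $(T+K^d)\poly(s,b,\Lambda)$.
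\end{theorem}
\begin{proof}[Proof sketch]
Count round $t$ with multiplicity $N_t$. The expected total count is at most
$K^2$. By \eqref{eq:volume}, the $j$-cell of a typical $x$ is split fewer than
$H$ times, so in expectation it is touched at most $HK^2/2^j$ times. Each touch
adds variance at most $\lambda^22^{j+1}$ to the multiplier of $x$. Every level
therefore costs $O(H)$ in the logarithm of the weight of $x$. As for time, a
boundary meets $\tilde O(2^{j(d-1)})$ nodes of level at most $j$, and level $j$
is penalized about $K^22^{-j}$ times. The product is $\tilde O(K^d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $R\ge T/2$, play any fixed point. Otherwise let $K$ be the largest power of
two not exceeding $MT/R$. Condition on the losses and apply
Theorem~\ref{thm:ball} to a point $\rho^*$ whose total loss is within one of the
infimum. The total loss of $x$ exceeds that of $\rho^*$ by at most $TLr$ plus
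the number of rounds that violate the Lipschitz condition between them. That
number has expectation at most $f(T,r)$.
\end{proof}

\section{A Matching Lower Bound on Running Time}
\label{sec:lower}

Regret $\Omega(\sqrt{MT})$ is unavoidable for $2\le M\le T$. To see this, cut
$\cC$ into $M$ parallel slabs with randomly jittered walls and treat them as the
arms of a bandit \citep{Auer}. For the second term of \eqref{eq:tradeoff} we
need a complexity assumption. We use the randomized form of a hypothesis of
\citet{Cygan}.

\begin{definition}
The \emph{CNF hypothesis} states that for no $\delta>0$ can a bounded-error
randomized algorithm decide satisfiability of CNF formulas with $n$ variables
and $m$ clauses in time $2^{(1-\delta)n}\poly(n,m)$.
\end{definition}

The clause width is unrestricted. The recent refutations of the exponential time
hypotheses concern fixed width, and they leave the hypothesis of \citet{Cygan}
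open; see \citep[Section 1.2]{MIT}.

\begin{theorem}\label{thm:lower}
Fix $d\ge2$ and rationals $\mu\in[0,1]$, $\alpha\in(0,1)$ and
$1\le c<d(1+\mu-\alpha)$. Let $M=\lceil3T^\mu\rceil$. Under the CNF hypothesis,
no learner has both expected regret $O(T^\alpha)$ and expected total time
$O(T^c)$. This holds even if the losses are i.i.d., the feedback sets are
parallel slabs with $O(\log T)$-bit coefficients, the loss is $0$ or $1$ on each
slab, and $f(T,\epsilon)=O(MT\epsilon+\log T)$ with $L=0$.
\end{theorem}

With $R=T^\alpha$, the theorem says that time $(MT/R)^{d-o(1)}$ is needed. On
these instances the dispersion terms of Theorem~\ref{thm:main} are $O(\log T)$
for $r=1/(MT)$, so the bounds match. In particular, already for two parameters,
regret $\tilde O(\sqrt{MT})$ requires time $M^{1-o(1)}$ per round when
$0<\mu<1$. For one parameter the time does not depend on $M$ at all. The proof
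is in Appendix~\ref{app:lower}.

\section{Online Data-driven Algorithm Design with Two Parameters}
\label{sec:apps}

We give two applications. The following standard union bound is enough to verify
dispersion.

\begin{lemma}\label{lem:disp}
Fix $\epsilon>0$. Suppose the losses are independent and that, for each
axis-parallel cube of side $2\epsilon$, each loss is nonconstant on the cube's
intersection with $\cC$ with probability at most $p$. Then we may take $L=0$ and
$f(T,\epsilon)=2pT+d\ln\lceil1/\epsilon\rceil$.
\end{lemma}
\begin{proof}
There are $\lceil1/\epsilon\rceil^d$ such cubes with the property that every
pair of points at distance at most $\epsilon$ lies in one of them. The number
$Y$ of losses that are nonconstant on a given cube has
$\E e^Y\le e^{(e-1)pT}$. Now use $\E\max Y\le\ln\sum\E e^Y$.
\end{proof}

\subsection{Learning a Metric and a Linkage Rule}

This is the two-parameter family of \citet{BDP}. An instance has $n$ points and
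two distances $\delta_0(e),\delta_1(e)\in[0,1]$ for every pair $e$. Given
$(\rho,\alpha)\in[0,1]^2$, put
$\delta_\alpha=(1-\alpha)\delta_0+\alpha\delta_1$. The algorithm repeatedly
merges the two clusters minimizing
$(1-\rho)\min_e\delta_\alpha(e)+\rho\max_e\delta_\alpha(e)$, where $e$ ranges
over the pairs joining them. The loss is any $[0,1]$-valued function of the
instance and the resulting tree.

\begin{corollary}
Suppose all distances are independent and have densities at most $\kappa$. There
is a learner that runs the clustering algorithm once per round, has expected
regret $O(n^8\sqrt T\log^3(n\kappa T))$, and uses an expected amortized
$\poly(n,\log(\kappa T))$ arithmetic operations per round.
\end{corollary}
\begin{proof}
Implement the clustering algorithm by maintaining the closest and farthest pairs
between all clusters and scanning all candidate merges, with a fixed rule for
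ties. A run makes $O(n^3)$ comparisons. Each one tests the sign of a polynomial
\[
P=(1-\rho)\bigl(\delta_\alpha(e_1)-\delta_\alpha(e_1')\bigr)
+\rho\bigl(\delta_\alpha(e_2)-\delta_\alpha(e_2')\bigr),
\qquad\{e_1,e_2\}\cap\{e_1',e_2'\}=\emptyset,
\]
where $e_1=e_2$ and $e_1'=e_2'$ are allowed. Let a feedback set consist of the
parameters that give the same outcomes in all comparisons. Then $s=O(n^3)$ and
$\Delta=2$. There are at most $n^8$ polynomials $P$, so $M=O(n^{16})$ by fact
(F1) of Appendix~\ref{app:alg}.

At a fixed parameter, $P$ is a linear form in independent distances, and some
coefficient is at least $1/4$. Its density is therefore at most $4\kappa$. Both
partial derivatives of $P$ are at most $2$ in absolute value. Hence $P$ vanishes
in a fixed square of side $2r$ with probability $O(\kappa r)$. For
$r=1/(\kappa n^8T)$, Lemma~\ref{lem:disp} gives $f(T,r)=O(\log(n\kappa T))$.
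Apply Theorem~\ref{thm:main} with $R=\sqrt{MT}$.
\end{proof}

\subsection{Halfplane Classification without Smoothing}

\begin{corollary}
Let an oblivious adversary present points of $\{1,\dots,n\}^2$ with arbitrary
binary labels. There is a learner that predicts with halfplanes, makes in
expectation at most $O(\sqrt T\log^3(nT))$ more mistakes than the best
halfplane, and takes expected amortized time $\poly(\log(nT))$ per round.
\end{corollary}
\begin{proof}
Let the left half of $\cC$ parameterize the halfplanes above a line, and the
right half those below a line. In each half, the slope and intercept are affine
functions of $\rho$ with range $[-n^{O(1)},n^{O(1)}]$. The parameters that err
on an example are described by three linear inequalities, so we may take $M=2$.
By Cramer's rule, each halfplane labeling of the grid comes from a line with
integer coefficients of size $n^{O(1)}$ that avoids the grid. After a slight
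tilt the line is not vertical, and the labeling is shared by a ball of
parameters of radius $r=n^{-O(1)}$. Apply Theorem~\ref{thm:ball} to the ball of
the best labeling, with $K=\Theta(\sqrt T)$.
\end{proof}

\section{Conclusion}

We have determined, up to subpolynomial factors and under the CNF hypothesis,
how regret trades against running time for semi-bandit optimization with
$d\ge2$ parameters. The algorithm itself is unconditional. Its time bound is
amortized, and we have not optimized the logarithmic factors or the constants,
which grow quickly with $d$ and $\Delta$. A simple implementation for polygons
with a worst-case bound per round would be of practical interest.

\appendix

\section{Appendix for Fast Optimization (Section~\ref{sec:alg})}
\label{app:alg}

We use three standard facts about polynomials of degree at most $\Delta$ in $d$
variables.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
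\item The sign conditions of $k\ge1$ polynomials have $O(k^d)$ connected
components in total. Restricted to the zero set of a nonconstant polynomial,
they have $O(k^{d-1})$ components \citep{BPR,BPRbook}.
\item Given a formula in such polynomials, one can in polynomial time decide
whether its set is empty, compute formulas for its connected components, and
find a rational point in each open component \citep{SS,BPRbook}.
\item If $P\ne0$, then
$\vol\{\rho\in\cC:|P(\rho)|\le\gamma\}\le4d\,(\gamma/\sup_\cC|P|)^{1/\Delta}$
\citep{BG}.
\end{enumerate}

Ranks never exceed $H$, so every path has at most
$G=(J+1)(H+1)=O(\Lambda^2)$ nodes. By induction on depth, each region is a
connected component of the subset of $(0,1)^d$ defined by the labels on its
path. By (F1), a node therefore has $O(G^d)$ children, and $O(G^d)$ pieces in
any split.

\subsection{Regret}

\begin{proof}[Proof of the regret bound in Theorem~\ref{thm:ball}]
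Let $g_t=\ind{\ell_t\ge U_t}$. Both $\rho_t$ and $x$ are independent of $U_t$,
and $\ell_t-1/T\le\E_{U_t}g_t\le\ell_t$. At an additive cost of one, it suffices
to bound $\E\sum_t(g_t(\rho_t)-g_t(x))$. Condition on $U_1,\dots,U_T$. Every
polynomial that can occur in a set $X_t$ now belongs to a fixed family of size
at most $MT(s+1)$.

\itparagraph{Good Comparators.} Put $\gamma=\exp(-H/(2D4^D))$. Call
$x\in(0,1)^d$ \emph{good} if $|P(x)-\tau|>\gamma$ for every $P$ in this family
and every $\tau\in\cT$. By our normalization and the equivalence of norms,
$\sup_\cC|P-\tau|$ is at least a positive constant. Also
$\vol(B(\rho^*,r)\cap\cC)\ge(r/\sqrt d)^d$. By (F3), $x$ fails to be good with
probability $O(MTsH\gamma^{1/\Delta}r^{-d})$. This is at most $1/T$ when $C$ is
large, and then the failure contributes at most one to the regret. From now on
fix a good $x$. It lies on no cut, so it always lies in a leaf.

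Let $u$ be any cell containing $x$. Every point of $[0,1]^D$ within
$\ell_\infty$ distance $\gamma$ of $\phi(x)$ satisfies the inequalities of
$Q_u$. Hence $\vol(Q_u)\ge\gamma^D$, and \eqref{eq:volume} shows that the rank
of $u$ is at most $H/2$. In particular, the rank limit never prevents $u$ from
being split.

Let $\chi_{t,j}$ indicate that $X_t$ touches the $j$-cell containing $x$ at the
start of round $t$. Suppose $\chi_{t,j}=1$ and $\textsc{Refine}(X_t,j)$ is
called. The earlier calls in that round were at higher levels and left this cell
unchanged, so the cell is split. Each such split raises the rank of the $j$-cell
of $x$ by one, and nothing lowers it. This can thus happen at most $H$ times.
Given everything before it, the call has probability $N_t2^j/K^2$. Therefore
\begin{equation}\label{eq:touch}
\E\sum_{t=1}^TN_t\chi_{t,j}\le\frac{HK^2}{2^j}\qquad(0\le j\le J).
\end{equation}

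Write $\E_t$ for expectation given the history before round $t$, and $p_t$ for
the distribution of \textsc{Draw} at the start of that round. Suppose the
learner observes $A$ and does not skip the round. Then $N_t=\min(N^*,K)$, where
$N^*$ is geometric with mean $1/p_t(A)$. Since $A$ is observed with probability
$p_t(A)$,
\begin{equation}\label{eq:count}
\E_tN_t\le\theta M
\qquad\text{and}\qquad
\E_t\bigl[N_t\ind{x\in X_t}\bigr]\le\theta g_t(x).
\end{equation}

\itparagraph{Upper Bound.} Let $W_t$ be the total leaf weight at the start of
round $t$, so $W_1=1$. Only step (e) changes the total weight. In that step, a
leaf $v$ with $z_v\notin X_t$ keeps its weight. If $z_v\in X_t$ and its frontier
node has level $j$, its weight is multiplied by $(1-\lambda2^j)^{c_j}$. Given
$X_t$ and $N_t$, this factor has mean $(1-\lambda)^{N_t}$ for every $j$.

Put $p=p_t(A^{(t)}(z_v))>0$. The expected relative decrease in the weight of $v$
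is $\theta g_t(z_v)$ times
\begin{align*}
p\,\E\bigl[1-(1-\lambda)^{\min(N^*,K)}\bigr]
&=\lambda\sum_{i=0}^{K-1}p(1-p)^i(1-\lambda)^i
=\lambda\,\E\bigl[(1-\lambda)^{N^*-1}\ind{N^*\le K}\bigr]\\
&\ge\lambda\,\E\bigl[1-\lambda N^*-N^*/K\bigr]
=\lambda-3\lambda^2/p.
\end{align*}
Average over the leaves according to their weights. The average of $1/p$ is at
most $M$, so
$\E_t[W_{t+1}/W_t]\le1-\theta\lambda\E_tg_t(\rho_t)+3\theta\lambda^2M$. Using
$\ln z\le z-1$ and $\theta\lambda^2MT=1/4$, we get
\begin{equation}\label{eq:upper}
\E\ln W_{T+1}\le-\theta\lambda\,\E\sum_tg_t(\rho_t)+\tfrac34.
\end{equation}

\itparagraph{Lower Bound.} We follow the weight of the leaf containing $x$,
which is at most the total weight. Cells containing $x$ are split at most
$(J+1)H$ times, and each split divides this weight by $O(G^d)$. Splits thus
lower its logarithm by $O(G\log G)$ in total.

In round $t$, let $v_t$ be this leaf and let $j_t$ be the level of its frontier
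node. We have $\lambda2^{j_t}\le1/2$, and $\ln(1-z)\ge-z-z^2$ on $[0,1/2]$. So,
given $X_t$ and $N_t$, step (e) lowers the logarithm in expectation by at most
\[
N_t\ind{z_{v_t}\in X_t}\bigl(\lambda+\lambda^22^{j_t}\bigr).
\]
If $v_t$ is untouched, then $z_{v_t}$ and $x$ are both inside or both outside
$X_t$. If $j_t\ge1$, then the $(j_t-1)$-cell of $x$ is a proper ancestor of a
frontier node and is therefore touched. Consequently
\[
\ind{z_{v_t}\in X_t}\le\ind{x\in X_t}+\chi_{t,J},
\qquad
2^{j_t}\le1+\sum_{j=1}^J2^j\chi_{t,j-1}.
\]
By \eqref{eq:touch} and \eqref{eq:count}, the expected total decrease from step
(e) is at most
\[
\theta\lambda\sum_tg_t(x)+\lambda HK+\lambda^2\bigl(K^2+2JHK^2\bigr)
=\theta\lambda\sum_tg_t(x)+O(G).
\]

\itparagraph{Combined Bound.} We have shown that
$\E\ln W_{T+1}\ge-\theta\lambda\sum_tg_t(x)-O(G\log G)$. Compare this with
\eqref{eq:upper}, and use $1/(\theta\lambda)=2MT/K$ and $G=O(\Lambda^2)$.
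\end{proof}

\subsection{Running Time}

Let $Z_j$ be one plus the total number of calls to \textsc{Refine} at levels at
most $j$.

\begin{lemma}\label{lem:cross}
At any time, the zero set of a nonconstant polynomial of degree at most $\Delta$
meets $O(G(sHZ_j)^{d-1})$ nodes of level at most $j$.
\end{lemma}
\begin{proof}
A label of level $i$ originates in a call $\textsc{Refine}(X,i)$, and compares a
polynomial of $X$ with a shift. So there is a set $S$ of $O(sHZ_j)$ polynomials,
including those of the facets of $\cC$, such that each node of level at most $j$
is a component of a set defined by strict signs of some members of $S$.

Consider the components of the sign conditions of $S$ on the given zero set. If
one of them meets such a node, it is contained in the node, because it is
connected and satisfies the node's inequalities. Nodes of equal depth are
disjoint. By (F1), each of the at most $G$ depths contributes $O(|S|^{d-1})$
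nodes.
\end{proof}

\begin{proof}[Proof of the time bound in Theorem~\ref{thm:ball}]
A node's region is determined by its representative and the labels on its path,
and we learn those labels when descending from the root. By (F2), in time
$\tilde O(1)$ we can test whether a node is touched, or compute its pieces with
new representatives and assign them to the pieces of its parent. A shift is
found by two linear programs. Each node also stores its multiplier times the sum
of the values stored by its children; a leaf stores its multiplier. After an
operation we recompute these values at the visited nodes, from the bottom up.

\textsc{Draw} follows one path, in time $\tilde O(1)$. By \eqref{eq:count}, all
draws and coin flips together take expected time $\tilde O(T+K^2)$.

$\textsc{Penalize}(X,j,a)$ visits only the root, the touched nodes of level at
most $j$, and their children. By Lemma~\ref{lem:cross} it takes time
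$\tilde O(Z_j^{d-1})$.

$\textsc{Refine}(X,j)$ finds its cells by the same traversal. Their subtrees are
disjoint. During a split, a node that misses the cut is its own only piece, and
so are all its descendants. Its subtree is moved by changing one pointer. Thus,
apart from the root, every old node visited either meets one of the $O(sH)$ zero
sets $\{P=\tau\}$, with $P$ from $X$ and $\tau\in\cT$, or is the child of a node
that does. Applying Lemma~\ref{lem:cross} to the tree before the call gives time
$\tilde O(Z_J^{d-1})$.

Let $Y_j$ count the calls to \textsc{Penalize} at level $j$. The two operations
take total time
\[
\tilde O\Bigl(Z_J^d+\sum_{j=0}^JY_jZ_j^{d-1}\Bigr).
\]
In each round, each operation is called at most once per level. By
\eqref{eq:count}, whatever the history, the probability of a call at level $j$
is at most $K^22^{-j}/T$ for \textsc{Penalize} and at most $2^j/T$ for
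\textsc{Refine}. The counts are therefore stochastically dominated by binomial
variables. A binomial variable with mean at most $a$, where $a\ge1$, has $L^d$
norm $O(a)$. Hence $\|Y_j\|_d=O(K^22^{-j})$ and, by the triangle inequality,
$\|Z_j\|_d=O(2^j)$. So $\E Z_J^d=O(K^d)$, and H\"older's inequality gives
\[
\E\bigl[Y_jZ_j^{d-1}\bigr]=O\bigl(K^22^{j(d-2)}\bigr)=O(K^d).
\]

Finally, we address precision. Representatives are computed from the labels
alone, so their bit lengths do not accumulate. Store multipliers and sums in
floating point, with $O(\Lambda)$ bits of mantissa and exponent. A run uses at
most $(MT\Lambda)^{O(1)}$ operations on these numbers for any one stored value,
and at most that many random choices. The operations are additions,
multiplications and divisions of positive numbers, so there is no cancellation.
We can therefore couple the rounded run with the exact run so that they differ
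with probability at most $(MT)^{-C'}$, for any constant $C'$. Every run takes
time $\tilde O((MT)^{O(1)})$ and has regret at most $T$. Both bounds thus hold
for the rounded run as well.
\end{proof}

\section{Appendix for the Lower Bound (Section~\ref{sec:lower})}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose such a learner exists. Choose an integer $g$ and $\delta\in(0,1/2]$ with
\[
(1+1/g)\,c\le(1-\delta)\,d\,(1+\mu-\alpha).
\]
We decide satisfiability with one-sided error in time
$2^{(1-\delta)n}\poly(n,m)$. We may assume that no clause repeats a variable.

\itparagraph{Reducing the Width.} Let $k=2\lceil\log_2(2m)\rceil$. Following
\citet{Schuler}, take the first clause with more than $k$ literals and branch:
either shorten it to its first $k$ literals, or set those $k$ literals to false.
Repeat until all clauses have width at most $k$. The original formula is
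satisfiable if and only if one of the final formulas is. At most $m^i$ final
formulas arise from $i$ steps of the second kind, and they have $n-ik$
variables. Since $m2^{-(1-\delta)k}\le1/2$, we have
$\sum_im^i2^{(1-\delta)(n-ik)}\le2\cdot2^{(1-\delta)n}$. It therefore suffices
to treat formulas of width at most $k$. By repeating clauses, we keep their
number equal to $m$.

\itparagraph{Encoding Assignments.} Put $q=2^{g+1}$ and
$h=\lceil n/(dg)\rceil$. Index the variables by distinct triples
$(i,p,a)\in[d]\times[h]\times[g]$. Let $\psi_a:\R\to[0,1]$ be the continuous
$1$-periodic function that equals the $a$-th lowest bit of $v$ on
$[v/q,(v+\frac12)/q]$ for each integer $0\le v<q$, and is linear in between.
Given $\rho$, set each variable $(i,p,a)$ to true independently with probability
$\psi_a(q^{p-1}\rho_i)$. Let $F(\rho)$ be the expected number of violated
clauses.

If the formula is unsatisfiable, then $F\ge1$ everywhere. If it is satisfiable,
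write the values of the variables $(i,p,\cdot)$ in a satisfying assignment as an
integer $v_{i,p}<q/2$, and put $\rho_i=\sum_pv_{i,p}q^{-p}$. The fractional part
of $q^{p-1}\rho_i$ lies in $[v_{i,p}/q,(v_{i,p}+\frac12)/q]$, so $F(\rho)=0$.

\itparagraph{Sampling a Wave.} Each clause contributes to $F$ a product of $k$
factors of the form $\psi(q^{p-1}\rho_i)$, where $\psi$ is some $\psi_a$, some
$1-\psi_a$, or the constant $1$. These functions are continuous and piecewise
linear, so their Fourier coefficients satisfy $|\hat\psi(j)|=O(j^{-2})$. Fix an
integer $W=W(g)$ such that $\sum_j|\hat\psi(j)|\le W$ and
$\sum_{|j|>\Gamma}|\hat\psi(j)|\le W/\Gamma$ for all $\Gamma\ge1$. Put $V=mW^k$
and $\Gamma=8kV$. Both are $\poly(m)$. Truncate every factor to the frequencies
$|j|\le\Gamma$. This gives a real function $\tilde F$ with
$|F-\tilde F|\le mkW^k/\Gamma=1/8$.

Pick a clause uniformly. For each of its factors, independently pick a frequency
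$|j|\le\Gamma$ with probability $|\hat\psi(j)|/W$, and fail with the remaining
probability. If nothing fails, the product of the chosen Fourier terms is a
positive multiple of $e^{2\pi\mathrm i(\langle w,\rho\rangle+\varphi)}$ for some
$w\in\Z^d$ and $\varphi\in[0,1)$. On failure, put $w=0$ and $\varphi=1/4$. Then
\[
\E\cos\bigl(2\pi(\langle w,\rho\rangle+\varphi)\bigr)=\tilde F(\rho)/V,
\qquad
\|w\|_1\le S:=k\Gamma q^h.
\]

\itparagraph{The Losses.} Let $M'=\lfloor(M-1)/2\rfloor$ and
$Z=\lceil(S+2)/M'\rceil$. In each round, draw $(w,\varphi)$ as above.
Independently draw a uniform residue $i_0$ modulo $Z$, and draw $\xi\in[0,1/2]$
with density $\pi\sin(2\pi\xi)$. The loss is
\[
\ell(\rho)=\ind{|\langle w,\rho\rangle+\varphi-i|\le\xi
\text{ for some integer }i\equiv i_0\ (\mathrm{mod}\ Z)}.
\]
At most $S+2$ consecutive integers $i$ give slabs that meet $\cC$, and at most
$M'$ of them have the chosen residue. These slabs and the gaps around them form
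a feedback system with at most $M$ sets. The distance from a real number $y$ to
$\Z$ is at most $\xi$ with probability $(1+\cos2\pi y)/2$. Therefore
\begin{equation}\label{eq:mean}
\E\,\ell(\rho)=\frac1{2Z}\Bigl(1+\frac{\tilde F(\rho)}V\Bigr).
\end{equation}
Since $Z=O(1+S/T^\mu)$ and $\alpha<1$, we can choose
$T=q^{h/(1+\mu-\alpha)}\poly(m)$ so that $S\le T^2$, $ZV\le T$, and the
learner's regret bound is at most $T/(20ZV)$.

We carry out the sampling with $O(\log T)$ bits of precision. This moves
$\varphi$ and $\xi$ by at most $T^{-4}$, with $\xi$ rounded down, and introduces
total variation error at most $T^{-4}$. It changes \eqref{eq:mean} by
$O(T^{-4})$. The points $i\pm\xi$ with $i\equiv i_0$ have intensity at most
$\pi/Z$ on the line. So the loss is nonconstant on a fixed cube of side
$2\epsilon$ with probability $O(\epsilon S/Z+T^{-4})$, which is $O(M\epsilon)$
for $\epsilon\ge1/(MT)$. Lemma~\ref{lem:disp} and monotonicity in $\epsilon$
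give $f(T,\epsilon)=O(MT\epsilon+\log T)$, as required.

\itparagraph{Deciding the Formula.} Run the learner on these losses. Compute each
$F(\rho_t)$ to within $1/8$, and accept if some computed value is at most $3/4$.
An unsatisfiable formula is never accepted.

Suppose the formula is satisfiable but is rejected. Then $F(\rho_t)>5/8$ for all
$t$. By \eqref{eq:mean}, the mean loss of every $\rho_t$ exceeds the infimum of
the mean loss by at least $3/(16ZV)-O(T^{-4})$. These excesses are always
nonnegative, and their expected sum is at most the expected regret. By Markov's
inequality, rejection has probability at most $1/3$.

The expected running time is
\[
T^c\poly(n,m)=q^{hc/(1+\mu-\alpha)}\poly(n,m)\le2^{(1-\delta)n}\poly(n,m).
\]
Stopping after ten times this bound and repeating a constant number of times
gives a bounded-error algorithm. This contradicts the CNF hypothesis.
\end{proof}

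\end{document}
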